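\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,geometry,hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The value of memory in Deep BSDE solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recurrent networks were introduced in the Deep BSDE algorithm with the hope that memory could offset the error of the Euler scheme. We determine how far it can. For a smooth problem with $N$ time steps and a Hamiltonian growing like $|z|^p$, $p>1$, the smallest loss is equivalent to an explicit constant times $(\log N/N)^2$. Without memory (for $p\le2$), or with a Lipschitz driver, it is of order $1/N$. The gain is available from every initial value below the solution, and not from the solution itself.
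\end{abstract}

\section{Introduction}

We consider equations of the form
\begin{equation}\label{eq:pde}
-\partial_tu-\tfrac12\Delta u=-H(t,x,Du),\qquad u(T,\cdot)=g,\qquad t<T,\ x\in\R^d,
\end{equation}
and the computation of $u_0:=u(0,0)$. An affine change of variable brings any forward process with constant non-degenerate coefficients to this form.

The \emph{Deep BSDE} algorithm \cite{EHJ,HJE} runs the BSDE associated to \eqref{eq:pde} forward with an Euler scheme and minimizes the mean square distance to the terminal condition. Its networks see only the current position. Chan-Wai-Nam, Mikael and Warin \cite{CMW} introduced two architectures that also use the past: a \emph{Merged} network, which receives the current approximation of $u$, and LSTM networks. In their Section 3.3 they suggest that memory might compensate for the discretization error and so lower the loss. We ask whether this is true, and by how much. To our knowledge the question has not been studied. Three lines of work are close to it.
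\begin{itemize}
\item For Lipschitz drivers, the loss controls the squared error up to $O(1/N)$, and a loss $O(1/N)$ can be reached \cite{BS,HL}. The error estimate has recently been extended to strongly coupled systems, for bounded Lipschitz memoryless networks \cite{BF}.
\item The term of order $1/N$ is the classical error of discrete hedging \cite{BKL,GT}. It comes from a part of the Euler residual that is quadratic in the Brownian increment, hence orthogonal to every discrete stochastic integral. Park and Tu \cite{PT} identify it as a bias of one-step BSDE losses and remove it by changing the integrator. Higher order schemes are also studied in \cite{CCF}.
\item In continuous time, BSDEs with quadratic \cite{AIP,FMW} or superquadratic \cite{DHB} drivers can have many solutions. In particular, Theorem 3.3 of \cite{DHB} builds solutions from every smaller initial value. Like the suicide strategies of \cite{HP}, these constructions dispose of an initial gap.
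\end{itemize}
We take the idea of disposal from the last group of papers and apply it to the discretization error. The difficulty is to find how many Gaussian steps disposal requires. With the Euler scheme left unchanged, we show:
\begin{itemize}
\item that for a superlinear Hamiltonian, memory removes the error made in all but the last $O(\log^2N)$ steps, and we find the smallest loss with its exact constant;
\item that Merged networks reach this loss, and that no recurrent architecture does better;
\item that the order $1/N$ returns if memory is removed (for $p\le2$), if the driver is Lipschitz, or if the scheme starts from $u_0$.
\end{itemize}

\section{Existing Deep BSDE architectures}

Let $W$ be a $d$-dimensional Brownian motion. Set $h=T/N$, $t_i=ih$, $X_i=W_{t_i}$ and $G_{i+1}=(X_{i+1}-X_i)/\sqrt h$. We write $\E_i$ for the expectation given $\mathcal F_i=\sigma(G_1,\dots,G_i)$, and $\|\cdot\|_m$ for the norm of $L^m(\P)$. A \emph{control} is a sequence of $\mathcal F_i$-measurable vectors $Z_i\in\R^d$. The scheme and its loss are
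\begin{equation}\label{eq:scheme}
Y_0=y,\qquad Y_{i+1}=Y_i+hH(t_i,X_i,Z_i)+\sqrt h\,Z_i\cdot G_{i+1},\qquad \E\big[(Y_N-g(X_N))^2\big].
\end{equation}
We compare three infima of the loss, for a given $y$.
\begin{enumerate}
\item $\ell_N^{\rm FC}(y)$ is taken over memoryless controls $Z_i=\kappa_i(X_i)$ with $\kappa_i$ Borel. This class contains the fully connected networks of \cite{EHJ,HJE}.
\item $\ell_N^{\rm M}(y)$ is taken over Merged networks $Z_i=\mathcal N(t_i,X_i,Y_i)$ with two hidden ELU layers of arbitrary width. We do not need the additional input $g(X_i)$ of \cite{CMW}.
\item $\ell_N(y)$ is taken over all controls. This class contains every LSTM network.
\end{enumerate}

\section{Influence of the number of time steps}

We work under the following assumptions. The standard Hamilton-Jacobi-Bellman test case satisfies both with $p=2$ (Section \ref{sec:test}).

\begin{assumption}\label{ass:u}
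$H$ is continuous, $g$ is not affine, and \eqref{eq:pde} has a solution $u\in C^4([0,T]\times\R^d)$ whose derivatives of orders $1$ to $4$ in $(t,x)$ are bounded.
\end{assumption}

\begin{assumption}\label{ass:H}
There are $p>1$ and $K\ge1$ such that, for all $t,x,z,z'$,
\[
K^{-1}|z|^p-K\le H(t,x,z)\le K(1+|z|^p),\qquad |H(t,x,z)-H(t,x,z')|\le K(1+|z|+|z'|)^{p-1}|z-z'|.
\]
\end{assumption}

Using the Frobenius norm for matrices, we set
\[
\Lambda=\E|D^2g(W_T)|^2>0,\qquad \beta=1-2\log\tfrac32\simeq0.189 .
\]
Our main result is proved in Section \ref{sec:main}.

\begin{proposition}\label{prop:main}
Under Assumptions \ref{ass:u} and \ref{ass:H}, as $N\to\infty$,
\begin{equation}\label{eq:main}
\inf_{y\in\R}\ell_N(y)\ \sim\ \inf_{y\in\R}\ell_N^{\rm M}(y)\ \sim\ \frac{\E|D^2g(W_T)|^2}{1-2\log(3/2)}\left(\frac{p}{2(p-1)}\,\frac{T\log N}{N}\right)^2 .
\end{equation}
For every fixed $y<u_0$, both $\ell_N(y)$ and $\ell_N^{\rm M}(y)$ have the same equivalent.
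\end{proposition}

The Hamiltonian enters \eqref{eq:main} only through its exponent, and it need not be convex. The next proposition, proved in Section \ref{sec:nogain}, gives three situations in which nothing is gained on the order. The notation $\asymp$ means that the ratio stays between two positive constants for large $N$.

\begin{proposition}\label{prop:nogain}
Let Assumption \ref{ass:u} hold.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:H} with $p\le2$, $\ \inf_y\ell_N^{\rm FC}(y)\asymp1/N$.
\item[(ii)] If $H$ is Lipschitz in $z$, uniformly in $(t,x)$, then $\inf_y\ell_N(y)\asymp1/N$.
\item[(iii)] Under Assumption \ref{ass:H}, $\ \ell_N(y)\asymp(y-u_0)^2+1/N$, uniformly for $y\ge u_0$.
\end{enumerate}
\end{proposition}

Point (ii) is what the hedging literature leads one to expect, and we include it for comparison.

\section{A disposal problem}

From now on $N$ is large. The constants $c,C>0$ may change from line to line. They may depend on the data and on fixed auxiliary parameters, but never on $N$ or on the control.

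\subsection{The gap between the scheme and the solution}

Let $z_i^*=Du(t_i,X_i)$ and $\Gamma_i=D^2u(t_i,X_i)$. Define
\[
e_i=u(t_i,X_i)-Y_i,\qquad \zeta_i=Z_i-z_i^*,\qquad H_i(\zeta)=H(t_i,X_i,z_i^*+\zeta)-H(t_i,X_i,z_i^*).
\]
The loss is $\E e_N^2$. Taylor's formula and \eqref{eq:pde} give
\begin{equation}\label{eq:gap}
e_{i+1}=e_i-hH_i(\zeta_i)-\sqrt h\,\zeta_i\cdot G_{i+1}+h\eta_{i+1}.
\end{equation}
The residual $\eta$ does not depend on $y$ or on the control, and
\begin{equation}\label{eq:eta}
\eta_{i+1}=\chi_{i+1}+\sqrt h\,\pi_i(G_{i+1})+O\big(h(1+|G_{i+1}|^4)\big),\qquad
\chi_{i+1}=\tfrac12\big(G_{i+1}^\top\Gamma_iG_{i+1}-\operatorname{Tr}\Gamma_i\big),
\end{equation}
where $\pi_i$ is an odd polynomial of degree at most $3$ with bounded $\mathcal F_i$-measurable coefficients. Thus $\E_i\eta_{i+1}=O(h)$ and $\E_i\chi_{i+1}^2=|\Gamma_i|^2/2$. Put $R_{i,j}=\sum_{i<l\le j}\eta_l$. Burkholder's inequality and the orthogonality of martingale increments yield
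\begin{equation}\label{eq:R}
\|R_{i,j}\|_m\le C_m\sqrt{j-i},\qquad \E R_{N-k,N}^2=\big(\Lambda/2+o(1)\big)k\quad\text{if }kh\to0 .
\end{equation}

Under Assumption \ref{ass:H}, since $z_i^*$ is bounded, there are $c_0,C_0>0$ with
\begin{equation}\label{eq:Hi}
c_0|\zeta|^p-C_0|\zeta|\le H_i(\zeta)\le C_0|\zeta|^p+C_0|\zeta| .
\end{equation}
We rescale so that $h$ disappears from the superlinear terms:
\[
\eps=h^{p/(2(p-1))},\qquad L=\log(1/\eps),\qquad S_i=\frac\eps he_i,\qquad \xi_i=-\frac{\eps}{\sqrt h}\zeta_i,\qquad B_i=\eps H_i(\zeta_i).
\]
Equation \eqref{eq:gap} becomes
\begin{equation}\label{eq:S}
S_{i+1}=S_i-B_i+\xi_i\cdot G_{i+1}+\eps\eta_{i+1}.
\end{equation}
We call a pair $(\sigma,B)\in[0,\infty)\times\R$ \emph{admissible} if
\[
c_0\sigma^p-\rho\sigma\le B\le C_0\sigma^p+\rho\sigma,\qquad\text{where }\rho:=C_0\sqrt h\le e^{-cL}.
\]
By \eqref{eq:Hi}, the pair $(|\xi_i|,B_i)$ is always admissible.

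\subsection{The critical number of steps}

Drop the noise $\eps\eta$ from \eqref{eq:S}. The next two propositions show that disposing of a positive gap of size $\eps$ takes $(\tau_*+o(1))L^2$ steps, where
\[
\tau_*=2/\beta .
\]
With fewer steps, no control noticeably reduces its mean square. With more, the mean square can be made negligible. Below, $G$ is a scalar standard Gaussian variable and $s_\pm=\max(\pm s,0)$.

\begin{proposition}\label{prop:low}
Let $0<\tau<\tau_*$ and $k=\lfloor\tau L^2\rfloor$. There is $\delta>0$ such that, for large $N$, there are functions $V_0,\dots,V_k:\R\to[0,\infty)$ with the following properties. Each $V_j$ is nondecreasing on $[0,\infty)$, $\sqrt{V_j}$ is $1$-Lipschitz, and $V_j(s)\le s^2$ with equality for $s\le\eps^{1-\delta}$. For $1\le j\le k$, $s\in\R$ and every admissible $(\sigma,B)$,
\begin{equation}\label{eq:sub}
\E V_{j-1}(s-B+\sigma G)\ge(1-L^{-4})V_j(s).
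\end{equation}
\end{proposition}

\begin{proposition}\label{prop:up}
For $\tau>\tau_*$ there is $\gamma(\tau)>0$, with $\gamma(\tau)\to\infty$ as $\tau\to\infty$, such that the following holds for large $N$ and $k=\lceil\tau L^2\rceil$. Consider $k$ steps of
\[
\tilde S_{l+1}=\tilde S_l-B_l+\sigma_lG^1_{l+1},\qquad i\le l<i+k,
\]
where $G^1$ is the first coordinate, $\tilde S_i$ is $\mathcal F_i$-measurable, and $B_l$ is any $\mathcal F_l$-measurable variable with $(\sigma_l,B_l)$ admissible. There is a feedback $\sigma_l$, depending on $(l-i,\tilde S_l)$ and bounded by $|\tilde S_l|$, for which
\[
\E_i\tilde S_{i+k}^2\le(\tilde S_i)_-^2+\eps^{\gamma(\tau)}\big(\tilde S_i^2+\eps^2\big).
\]
\end{proposition}

\begin{remark}\rm
The following heuristic explains the threshold. The drift $B$ matters only when the gap is roughly of order $1$, so a small gap must first be gambled up to that size. Write the value function with $k$ steps left as $s^2e^{-\phi}$. A stake $\sigma=\theta s$ makes the gap negative with probability about $e^{-1/(2\theta^2)}$, and a negative gap cannot be repaired. This forces $\theta^2\simeq1/(2\phi)$. With $x=\log s$ one is led to
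\begin{equation}\label{eq:HJ}
4\phi\,\partial_k\phi=q(\partial_x\phi),\qquad q(\psi):=(\psi-1)(2-\psi).
\end{equation}
The relevant self-similar solution vanishes at $x=-\sqrt{k/\tau_*}$, and this front reaches $\log\eps$ when $k=\tau_*L^2$. The proofs turn this solution into barriers for the discrete problem. Logarithmic transforms of this kind are classical in front propagation \cite{ES}.
\end{remark}

\section{Discussion}

\paragraph{Choice of the architecture.} For superlinear Hamiltonians the suggestion of \cite{CMW} is correct. On the quadratic test case, the single input $Y_i$ divides the smallest loss by a factor of order $N/\log^2N$. A longer memory improves neither the order nor the constant.

\paragraph{The loss as an indicator of precision.} The smaller loss does not come from a better approximation of $u$. By Propositions \ref{prop:main} and \ref{prop:nogain}(iii), $\ell_N^{\rm M}(y)/\ell_N^{\rm M}(u_0)\to0$ for every $y<u_0$. Moreover all these wrong values are optimal to leading order. On such equations, the loss alone is therefore not a safe way to compare recurrent and memoryless architectures.

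\paragraph{Limitations.} Our results concern infima over networks of arbitrary width, in a fixed dimension. We do not locate exact minimizers, and we do not claim that gradient descent finds these controls or that they explain the experiments of \cite{CMW}. We have not treated irregular terminal conditions, drivers depending on $u$, or the memoryless lower bound for $p>2$.

\appendix
\section{Supplementary materials}

\subsection{A test PDE}\label{sec:test}

In the Brownian variable, the Hamilton-Jacobi-Bellman example of \cite{EHJ,HJE,CMW} reads
\[
H=\tfrac\lambda2|z|^2,\qquad g(x)=\log(\tfrac12+|x|^2),\qquad u(t,x)=-\lambda^{-1}\log\E e^{-\lambda g(x+W_{T-t})},
\]
with $\lambda>0$. All derivatives of $g$ of positive order are bounded, so $|D^je^{-\lambda g}|\le C_je^{-\lambda g}$. The heat semigroup preserves these inequalities, and Assumption \ref{ass:u} follows. The smallest loss is equivalent to $\beta^{-1}\Lambda(T\log N/N)^2$, for every $\lambda>0$ and every $d$.

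\subsection{Construction of the barriers}

Let $r_*=\tau_*^{-1/2}$ and let $q$ be as in \eqref{eq:HJ}, so that $q\le1/4$. For a function $\Phi$ we write $A_\Phi(r)=\Phi(r)-r\Phi'(r)$.

\begin{lemma}\label{lem:exact}
There is a convex function $\Phi_0\in C^1([-r_*,0])$ such that $2\Phi_0A_{\Phi_0}=q(\Phi_0')$ and
\[
\Phi_0(-r_*)=0,\qquad\Phi_0'(-r_*)=1,\qquad\Phi_0(0)=8^{-1/2},\qquad\Phi_0'(0)=3/2 .
\]
\end{lemma}

\noindent\emph{Proof.} For $\psi\in[1,3/2]$ put
\[
v=\frac{q(\psi)}\psi,\qquad w=\int_\psi^{3/2}\frac{3-2t}{t^2}\,dt,\qquad m=2\Big(\frac v\psi+w\Big)>0,\qquad r=-\frac w{\sqrt m},\qquad\Phi_0=\frac v{\sqrt m}.
\]
The triple $(v,w,m)$ equals $(0,\beta,2\beta)$ at $\psi=1$ and $(1/6,0,2/9)$ at $\psi=3/2$. This gives the end points. We have $m'=-4v/\psi^2$ and
\begin{equation}\label{eq:id}
2v(v+\psi w)=q(\psi)m .
\end{equation}
With $J=(3-2\psi)m-2vw$, differentiation gives
\[
\frac{dr}{d\psi}=\frac J{\psi^2m^{3/2}},\qquad
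\frac{d\Phi_0}{d\psi}=\frac{(2-\psi^2)m+2v^2}{\psi^2m^{3/2}}=\psi\,\frac{dr}{d\psi},
\]
where the last equality is \eqref{eq:id}. Since $2w\le3-2\psi$ and $v\le3m/4$, we have $J\ge(3-2\psi)m/4$. So $r$ is strictly increasing in $\psi$, and $\Phi_0$ is a $C^1$ convex function of $r$ with derivative $\psi$. The differential equation is \eqref{eq:id} divided by $m$. \hfill$\square$

\medskip
We call \emph{profile} a function $\Phi\in C^\infty(\R)$ such that $0\le\Phi'\le2$ and $\Phi''$ has compact support.

\begin{lemma}\label{lem:prof}
Let $0<\delta<1/10$.
\begin{enumerate}
\item[(a)] There are $\nu>0$ and a convex profile $\Phi\ge0$ such that $\Phi=0$ on $(-\infty,-r_*-3\delta]$, $\Phi'=2$ on $[2\delta,\infty)$, $A_\Phi\ge0$, and
\[
\Phi\ge\nu,\qquad\frac{A_\Phi}2-(1+\nu)\frac{q(\Phi')_+}{4\Phi}\ge\nu\qquad\text{on }\{\Phi'\ge1/2\}.
\]
\item[(b)] There are $\nu>0$ and a profile $\Phi\le1$ such that $\Phi'\le3/2$, $\Phi\ge\Phi_0-2\delta$ on $[-r_*,0]$, and
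\[
\frac{A_\Phi}2-\frac{q(\Phi')}{4(\Phi+\nu)}\le-\nu\qquad\text{on }\{r\le\nu,\ \Phi(r)\ge0\}.
\]
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} In both cases we build a $C^1$ function $\Psi$ that is affine near $\pm\infty$, and convolve it with a narrow even mollifier. This leaves the affine ends unchanged and is arbitrarily close to $\Psi$ in $C^1(\R)$. Strict inequalities between $\Psi$, $\Psi'$ and $r$ on a compact set then persist, with a margin, on a neighbourhood of that set.

(a) Set $\Psi=(r+r_*+2\delta)_+^2/(4\delta)$ for $r\le-r_*$ and $\Psi=\Phi_0+\delta$ on $[-r_*,0]$. For $r\ge0$, continue with slope $\min(\frac32+\frac r{2\delta},2)$. This function is $C^1$ and convex. We claim that $2\Psi A_\Psi>q(\Psi')_+$ wherever $\Psi'>0$. For $r\le-r_*$ the right side vanishes and the left side is positive. On $[-r_*,0]$ the claim follows from Lemma \ref{lem:exact}. For $r\ge0$, both $\Psi$ and $A_\Psi$ are at least $8^{-1/2}+3\delta/4$, so the left side exceeds $1/4$.

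We mollify, using the compact set $\{\Psi'\ge1/4,\ r\le2\delta\}$. For $r\ge2\delta$, $q(\Phi')=0$ and $A_\Phi$ is a positive constant. Finally, $A_\Phi\ge\Phi\ge0$ for $r\le0$.

(b) Set $\Psi=\Phi_0-\delta$ on $[-r_*,0]$. Extend it to a $C^1$ function that is constant near $\pm\infty$, with $\Psi\le1$ and $0\le\Psi'\le3/2$. On the compact set $\{r\le0,\ \Psi\ge0\}$ we have $A_{\Phi_0}\ge\Phi_0\ge\delta$, and hence $2\Psi A_\Psi<2\Phi_0A_{\Phi_0}=q(\Psi')$. After mollification, $2(\Phi+\nu)(A_\Phi+2\nu)\le q(\Phi')$ on the required set if $\nu$ is small. \hfill$\square$

\medskip
Given a profile $\Phi$, a shift $\mu\ge0$ and a real $n>0$, define for $s>0$
\[
r_n(s)=\frac{\log s+\mu L}{\sqrt n},\qquad\phi_n(s)=\sqrt n\,\Phi(r_n(s)),\qquad F_n(s)=s^2e^{-\phi_n(s)}.
\]
Since $0\le\Phi'\le2$, both $\phi_n$ and $F_n$ are nondecreasing in $s$. Also $\partial_n\phi_n=A_\Phi(r_n)/(2\sqrt n)$.

\begin{lemma}\label{lem:step}
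Fix a profile and $M\ge1$. Let $L^2/M\le n\le ML^2$, $\ 0\le\theta\le ML^{-1/2}$, $\ |b|\le ML^{-3/4}$ and $U=1-b+\theta G$. Then, uniformly in these parameters and in $s>0$, with $r=r_n(s)$,
\begin{equation}\label{eq:step}
\frac{\E[F_{n-1}(sU);\,U>0]}{F_n(s)}=1+\frac{A_\Phi(r)}{2\sqrt n}-\frac{\theta^2}2q(\Phi'(r))-(2-\Phi'(r))\,b+O(L^{-3/2}).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} The functions $\Phi''$, $A_\Phi$, $A_\Phi'$ and $rA_\Phi'$ are bounded. Let $\alpha=2-\Phi'(r)$. On $\{|U-1|\le1/2\}$,
\[
\log\frac{F_{n-1}(sU)}{F_n(s)}=\frac{A_\Phi(r)}{2\sqrt n}+\alpha\log U+O\big(L^{-2}+L^{-1}|U-1|^2\big).
\]
On this event the ratio is therefore
\[
1+\frac{A_\Phi(r)}{2\sqrt n}+\alpha(U-1)-\frac{\alpha(1-\alpha)}2(U-1)^2+O\big(L^{-2}+L^{-1}|U-1|+|U-1|^3\big).
\]
The complementary event has probability $O(e^{-cL})$, and by monotonicity the ratio is at most $C(1+U^2)$ whenever $U>0$. We take expectations and use $\alpha(1-\alpha)=q(\Phi'(r))$. \hfill$\square$

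\subsection{Demonstration of Proposition \ref{prop:low}}

Since $r_*\sqrt\tau<1$, we can choose $\delta>0$ with $11\delta+(r_*+3\delta)\sqrt{\tau+\delta}\le1-\delta$. Take the profile of Lemma \ref{lem:prof}(a) and $\mu=11\delta$. For $0\le j\le k$ let $n=\delta L^2+j$, and set $V_j(s)=F_n(s)$ for $s>0$ and $V_j(s)=s^2$ for $s\le0$.

By the choice of $\delta$, $V_j(s)=s^2$ for $s\le\eps^{1-\delta}$. For $s>0$, the derivative of $\sqrt{V_j}$ is $(1-\Phi'/2)e^{-\phi_n/2}\in[0,1]$. Since $A_\Phi\ge0$, we have $V_{j-1}\ge V_j$. Since $\sqrt n\le4L$, we have $r_n(s)\ge2\delta$ for $s\ge\eps^{3\delta}$, so $V_j$ equals a constant $\bar V_j$ there. Hence $V_j(s)\ge\bar V_j$ whenever $|s|\ge\eps^{3\delta}$.

It remains to prove \eqref{eq:sub}. Let $S'=s-B+\sigma G$. From $B\ge-\rho\sigma$ and $\|G_-\|_2=2^{-1/2}$ we get
\begin{equation}\label{eq:big}
\big(\E V_{j-1}(S')\big)^{1/2}\ge\|S'_-\|_2\ge\tfrac23\sigma-|s| .
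\end{equation}
This settles the case $\sigma\ge3|s|$. If $s<0$ and $\sigma<3|s|$, Jensen's inequality gives $\E(S'_-)^2\ge(1-3\rho)^2s^2$, which is enough.

Next let $s\ge\eps^\delta$. Then $\P(|S'|<\eps^{3\delta})\le C\eps^\delta$. For $\sigma\ge\eps^{2\delta}$ this follows by bounding the Gaussian density. For $\sigma<\eps^{2\delta}$ we have $|B|\le C\eps^{2\delta}$, and it follows from Chebyshev's inequality. Thus $\E V_{j-1}(S')\ge(1-C\eps^\delta)\bar V_j$, as required.

We are left with $0<s<\eps^\delta$ and $\theta:=\sigma/s<3$. Here $b:=B/s$ satisfies $|b|\le C(s^{p-1}+\rho)\le e^{-cL}$. Write $S'=sU$ and $r=r_n(s)$. There are three cases.

\emph{Case 1: $\Phi'(r)<1/2$.} Since $\Phi'$ is nondecreasing and Lipschitz, there is $c_1>0$ such that $\alpha(s'):=2-\Phi'(r_n(s'))\ge5/4$ for $0<s'\le se^{c_1L}$. On this range
\[
V_j''=e^{-\phi_n}\big(\alpha(\alpha-1)-\Phi''(r_n)/\sqrt n\big)\ge0 .
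\]
So $V_j$ is convex on $(-\infty,se^{c_1L}]$, and
\[
V_{j-1}(sU)\ge V_j(s)\big(1+\alpha(s)(U-1)\big)1_{\{U\le e^{c_1L}\}} .
\]
The expectation of the right side is at least $(1-Ce^{-cL})V_j(s)$.

In the other two cases $\Phi'(r)\ge1/2$. Then $cL\le\phi_n(s)\le CL$, because $\Phi(r)\ge\nu$ and $s<1$. Put $\theta_1^2=(1+\nu)/(2\phi_n(s))$.

\emph{Case 2: $\theta\le\theta_1$.} By Lemmas \ref{lem:step} and \ref{lem:prof}(a),
\[
\E V_{j-1}(S')/V_j(s)\ge1+\nu/\sqrt n-CL^{-3/2}\ge1 .
\]

\emph{Case 3: $\theta>\theta_1$.} The negative values of $S'$ suffice. Indeed,
\[
\E U_-^2\ge\theta_1^2\,\P\Big(G\ge1+\frac{1+|b|}{\theta_1}\Big)\ge\exp\Big(-\frac{\phi_n(s)}{1+\nu}-C\sqrt L\Big)\ge e^{-\phi_n(s)},
\]
so $\E V_{j-1}(S')\ge s^2\,\E U_-^2\ge V_j(s)$. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:up}}

Set $\gamma=\gamma(\tau)=\frac12\sqrt\tau\,\Phi_0(-\tau^{-1/2})$. It is positive for $\tau>\tau_*$ and tends to infinity with $\tau$. Choose $0<\delta<1/10$ with $(2\sqrt\tau+1)\delta\le\gamma$. Take the profile of Lemma \ref{lem:prof}(b) and $\mu=0$. For $0\le j\le k$ let $n=\delta^2L^2+j$, and set $V_j(s)=\min(s^2,F_n(s))$ for $s>0$ and $V_j(s)=s^2$ for $s\le0$.

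When $j\ge1$ steps are left and the state is $s$, we choose $\sigma$ so that, for every $B$ with $(\sigma,B)$ admissible,
\begin{equation}\label{eq:super}
\E V_{j-1}(s-B+\sigma G)\le V_j(s).
\end{equation}
If $V_j(s)=s^2$ we take $\sigma=0$. Then $B=0$ and \eqref{eq:super} holds. Otherwise $s>0$ and $\Phi(r)>0$, where $r=r_n(s)$, and we take
\[
\sigma=\min\big(\theta_0s,\ (sL^{-3/4})^{1/p}\big),\qquad\theta_0^2=\frac1{2\sqrt n\,(\Phi(r)+\nu)}\asymp\frac1L .
\]
Put $\theta=\sigma/s\le\theta_0\le1$, $b=B/s$ and $U=1-b+\theta G$. Then $-\rho\le b\le CL^{-3/4}$, so Lemma \ref{lem:step} applies.

If $\theta<\theta_0$, then $b\ge c_0L^{-3/4}-\rho$. Since $2-\Phi'\ge1/2$, the drift term dominates in \eqref{eq:step}, and the ratio there is at most $1-cL^{-3/4}$.

If $\theta=\theta_0$, then $s^{p-1}\le\theta_0^{-p}$, so $r\le C(\log L)/L\le\nu$. By Lemma \ref{lem:prof}(b), the ratio is at most $1-\nu/\sqrt n+CL^{-3/2}\le1-c/L$.

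In both cases the event $\{U\le0\}$ contributes
\[
s^2\,\E U_-^2\le s^2e^{-(1-b)^2/(2\theta_0^2)}\le F_n(s)\,e^{-\nu\sqrt n/2},
\]
which is $o(1/L)\,V_j(s)$. This proves \eqref{eq:super}.

If $\tilde S_i\le0$, the process does not move. Let $\tilde S_i=s>0$. Since $\Phi\le1$, we have $V_0(x)\ge e^{-\delta L}x^2$ for all $x$. By \eqref{eq:super} and the monotonicity of $F_n$ and $\phi_n$, with $n=\delta^2L^2+k\ge\tau L^2$,
\[
\E_i\tilde S_{i+k}^2\le e^{\delta L}F_n(s)\le\max(s,\eps)^2\,e^{\delta L-\phi_n(\eps)} .
\]
Finally $\phi_n(\eps)\ge\sqrt\tau L\big(\Phi_0(-\tau^{-1/2})-2\delta\big)\ge(\gamma+\delta)L$. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:main}}\label{sec:main}

The loss is $(h/\eps)^2\,\E S_N^2$, and the right side of \eqref{eq:main} is equivalent to $\frac12\Lambda\tau_*h^2L^2$. Put $a=\eps L^4$.

\paragraph{Lower bound.} Fix $0<\tau<\tau_*$ and take $k$, $\delta$, $V_j$ from Proposition \ref{prop:low}. Consider any $y$ and any control. We claim that, for $N-k\le i<N$ and $j=N-i$,
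\begin{equation}\label{eq:noisy}
\E_iV_{j-1}(S_{i+1})\ge(1-CL^{-4})V_j(S_i)+\tfrac12\eps^2|\Gamma_i|^2-\eps^2e^{-cL}.
\end{equation}

Suppose first that $|S_i|\ge a$ or $|\xi_i|\ge3a$. Let $I=\E_iV_{j-1}(S_{i+1}-\eps\eta_{i+1})$. By \eqref{eq:sub} and \eqref{eq:big}, $I\ge(1-L^{-4})V_j(S_i)$ and $I\ge a^2/2$. As $\sqrt{V_{j-1}}$ is $1$-Lipschitz, Minkowski's inequality gives
\[
\E_iV_{j-1}(S_{i+1})\ge(\sqrt I-C\eps)^2\ge(1-CL^{-4})I .
\]
Since $\eps^2|\Gamma_i|^2\le CL^{-8}I$, \eqref{eq:noisy} follows.

Suppose now that $|S_i|<a$ and $|\xi_i|<3a$. Then $|B_i|\le\eps e^{-cL}$. Up to a term of conditional $L^2$ norm at most $\eps e^{-cL}$, $S_{i+1}$ equals $S_i+\xi_i\cdot G_{i+1}+\eps\chi_{i+1}$. These three terms are conditionally orthogonal, so
\[
\E_iS_{i+1}^2\ge S_i^2+\tfrac12\eps^2|\Gamma_i|^2-\eps^2e^{-cL}.
\]
Moreover $x^2-V_{j-1}(x)\le x^4\eps^{-2(1-\delta)}$ and $\E_iS_{i+1}^4\le Ca^4$. Replacing $S_{i+1}^2$ by $V_{j-1}(S_{i+1})$ thus costs at most $C\eps^{2+2\delta}L^{16}$. This proves \eqref{eq:noisy}.

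We take expectations and iterate. Since $kL^{-4}\to0$ and $\E|\Gamma_i|^2\to\Lambda$ uniformly on these steps,
\[
\E S_N^2\ge\E V_0(S_N)\ge\big(\tfrac12\Lambda\tau-o(1)\big)\eps^2L^2,
\]
uniformly in $y$ and in the control. We let $\tau\uparrow\tau_*$.

\paragraph{Upper bound.} Fix $y<u_0$, so that $e_0>0$. Fix $\tau>\tau_*$, and $\tau_1$ with $\gamma(\tau_1)>4$. Let $i_2=N-\lceil\tau L^2\rceil$ and $i_1=i_2-\lceil\tau_1L^2\rceil$. The control has three phases.

\emph{Up to $i_1$ we use the exact gradient}, $\zeta=0$. Then $e_{i_1}=e_0+hR_{0,i_1}$. For large $N$ we have $hL^4\le e_0/2$, so $(e_{i_1}-hL^4)_-\le(2/e_0)^2|hR_{0,i_1}|^3$. By \eqref{eq:R} and $h\ge\eps^2$,
\[
\|(S_{i_1}-a)_-\|_2\le C\eps\sqrt h,\qquad\|S_{i_1}-a\|_2\le C\eps/h\le C/\eps .
\]

\emph{From $i_1$ to $i_2$ we bring the gap down to $a$.} Take $\xi_l=(\sigma_l,0,\dots,0)$. By \eqref{eq:S}, the adapted process $\tilde S_l=S_l-a-\eps R_{i_1,l}$ follows the dynamics of Proposition \ref{prop:up}. With the feedback for $\tau_1$ we get $\|\tilde S_{i_2}\|_2=o(\eps)$. Now $S_{i_2}=\tilde S_{i_2}+a+\eps R_{i_1,i_2}$, where $\|R_{i_1,i_2}\|_4\le CL$ and $(a+\eps R_{i_1,i_2})_-\le\eps^2R_{i_1,i_2}^2/a$. Hence
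\[
\|(S_{i_2})_-\|_2=o(\eps),\qquad\|S_{i_2}\|_2\le2a .
\]

\emph{From $i_2$ to $N$ we dispose of what is left.} We apply the feedback for $\tau$ to $\tilde S_l=S_l-\eps R_{i_2,l}$ and obtain
\[
\E\tilde S_N^2\le o(\eps^2)+\eps^{\gamma(\tau)}(4a^2+\eps^2)=o(\eps^2).
\]
Since $S_N=\tilde S_N+\eps R_{i_2,N}$, \eqref{eq:R} gives $\E S_N^2=(\frac12\Lambda\tau+o(1))\eps^2L^2$. We let $\tau\downarrow\tau_*$.

\paragraph{Merged networks.} Fix $N$ and $y$. We show that $\ell_N^{\rm M}(y)$ is at most the loss of the control just built. Since $\sigma_l\le|\tilde S_l|$, that control has moments of all orders. By dominated convergence in \eqref{eq:scheme}, projecting it onto a large cube $[-M,M]^d$ changes its loss arbitrarily little.

For controls with values in this cube, dynamic programming in the state $(X_i,Y_i)$ gives continuous value functions $v_i$ of quadratic growth, and an optimal Borel feedback at each step. We go forward in $i$. By Lusin's theorem we replace the feedback at step $i$ by a continuous one with values in the cube, equal to it outside a set of arbitrarily small probability for the law of the current state. This raises $\E v_{i+1}(X_{i+1},Y_{i+1})$ arbitrarily little. Interpolating in time, we obtain a continuous feedback $\kappa(t,x,y)$ with values in the cube.

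Let $M'=M+2$ and $\omega(x)={\rm ELU}(x+M')-{\rm ELU}(x-M')-M'$. This bounded function maps $[-M',M']$ homeomorphically onto an interval containing $[-M,M]$. Networks with one hidden layer and a continuous non-polynomial activation are dense in the continuous functions for locally uniform convergence \cite{LLPS}. We approximate $\omega^{-1}\circ\kappa$ in this way, coordinate by coordinate, and compose with $\omega$. This gives uniformly bounded ELU networks with two hidden layers that converge locally uniformly to $\kappa$. Their trajectories converge pointwise, and their losses converge by domination. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:nogain}}\label{sec:nogain}

By \eqref{eq:R}, the memoryless control $\zeta=0$ has loss at most $C((y-u_0)^2+h)$. This gives the three upper bounds.

\paragraph{Points (ii) and (iii).} In both cases $H_i(\zeta)\ge-C_0|\zeta|$ for some $C_0$. Take a control with finite loss. Let $m_i=C_0\zeta_i/|\zeta_i|$, with $m_i=0$ if $\zeta_i=0$. By \eqref{eq:gap},
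\[
e_{i+1}\le e_i-\sqrt h\,\zeta_i\cdot(G_{i+1}-\sqrt h\,m_i)+h\eta_{i+1}.
\]
Let $\Q$ be the probability under which $G_{i+1}$, given $\mathcal F_i$, is Gaussian with mean $\sqrt h\,m_i$ and covariance $I_d-\sqrt h\,\Gamma_i$. By \eqref{eq:eta}, $\E_i^\Q\eta_{i+1}=-\frac12\sqrt h\,|\Gamma_i|^2+O(h)$.

The conditional moments of orders $2$ and $-1$ of each one-step density are smooth functions of the mean and covariance, with minimum $1$ at $(0,I_d)$. They are therefore $1+O(h)$, and $\mathcal D=d\Q/d\P$ satisfies $\E\mathcal D^2+\E\mathcal D^{-1}\le C$. In particular $e_N\in L^1(\Q)$. Conditioning backward in time,
\[
\E^\Q e_N\le e_0-\tfrac12\sqrt h\,\E^\Q\mathcal J+Ch,\qquad\mathcal J=\sum_{i<N}h|\Gamma_i|^2 .
\]
The variable $\mathcal J$ is bounded, and $\E\mathcal J\ge c$ because $\Lambda>0$. Since $(\E\mathcal J)^2\le\E[\mathcal J\mathcal D]\,\E[\mathcal J/\mathcal D]$, we get $\E^\Q\mathcal J\ge c$. For $e_0\le0$ it follows that
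\[
|e_0|+c\sqrt h\le|\E^\Q e_N|\le C\|e_N\|_2 .
\]
This proves (iii), and (ii) for $y\ge u_0$. In case (ii) we also have $H_i(\zeta)\le C_0|\zeta|$, and the same argument applied to $-e$ covers $y\le u_0$.

\paragraph{Point (i).} Let $Z_i=\kappa_i(X_i)$ have finite loss $\ell$, and let $M_i=\E_i[g(X_N)-Y_N]$. Put $\lambda_i=\|M_{i+1}-M_i\|_2/h$, so that $\sum_ih\lambda_i^2\le\ell/h$. Define, backward for $i\ge1$,
\[
U_N=g,\qquad w_i(x)=\E U_{i+1}(x+\sqrt h\,G_{i+1}),\qquad U_i(x)=w_i(x)-hH(t_i,x,\kappa_i(x)).
\]
We check by induction that $U_i(X_i)\in L^1$ and $M_i=U_i(X_i)-Y_i$. If this holds at $i+1$, then $w_i$ is finite and smooth, because $t_{i+1}>h$. The formula for $M_i$ follows from \eqref{eq:scheme}, and
\[
M_{i+1}-M_i=U_{i+1}(X_{i+1})-w_i(X_i)-\sqrt h\,Z_i\cdot G_{i+1}.
\]
Projecting on the Hermite polynomials of degrees $1$ and $2$ in $G_{i+1}$ gives
\[
h^2\lambda_i^2\ge h\,\E|Dw_i(X_i)-Z_i|^2+\tfrac12h^2\,\E|D^2w_i(X_i)|^2 .
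\]
By the Gaussian Poincar\'e inequality, used twice, there are $a_i\in\R$ and $b_i\in\R^d$ with
\begin{equation}\label{eq:aff}
\|Z_i-b_i\|_2+\|w_i(X_i)-a_i-b_i\cdot X_i\|_2\le C\lambda_i .
\end{equation}
Since $p\le2$, we have $|H|\le C(1+|z|^2)$. So $U_i(X_i)\in L^1$, which closes the induction.

Let $\epsilon_i=\|U_i(X_i)-\E_ig(X_N)\|_1$. Then $\epsilon_N=0$ and $\|w_i(X_i)-\E_ig(X_N)\|_1\le\epsilon_{i+1}$. For $t_i\ge T/2$, \eqref{eq:aff} yields
\[
|b_i|\le C\|a_i+b_i\cdot X_i\|_1\le C(1+\epsilon_{i+1}+\lambda_i),\qquad\text{and so}\qquad
\epsilon_i\le\epsilon_{i+1}+Ch(1+\epsilon_{i+1}^2+\lambda_i^2).
\]
Suppose that $\ell\le\delta^2h$, where $\delta$ is small and $h\le\delta/2$. The constants below do not depend on $\delta$. The last inequality gives $\epsilon_i\le C\delta$ whenever $T-t_i\le\delta$. At least one such index $i<N$ has $\lambda_i^2\le2\delta$, and for it $|b_i|\le C$. Using \eqref{eq:aff} and the Lipschitz property of $g$,
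\[
\|g(W_T)-a_i-b_i\cdot W_T\|_1\le C\sqrt\delta .
\]
The affine functions of $W_T$ form a closed subspace of $L^1$ that does not contain $g(W_T)$. So this is impossible for a small fixed $\delta$, and $\ell>\delta^2h$. \hfill$\square$

\begin{thebibliography}{LLPS93}
\bibitem[HP81]{HP} J.~M. Harrison, S.~R. Pliska. Martingales and stochastic integrals in the theory of continuous trading. \emph{Stochastic Process. Appl.} 11 (1981).
\bibitem[ES89]{ES} L.~C. Evans, P.~E. Souganidis. A PDE approach to geometric optics for certain semilinear parabolic equations. \emph{Indiana Univ. Math. J.} 38 (1989).
\bibitem[LLPS93]{LLPS} M. Leshno, V.~Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993).
\bibitem[BKL00]{BKL} D. Bertsimas, L. Kogan, A.~W. Lo. When is time continuous? \emph{J. Financial Economics} 55 (2000).
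\bibitem[GT01]{GT} E. Gobet, E. Temam. Discrete time hedging errors for options with irregular payoffs. \emph{Finance Stoch.} 5 (2001).
\bibitem[AIP07]{AIP} S. Ankirchner, P. Imkeller, A. Popier. On measure solutions of backward stochastic differential equations. arXiv:0705.3788.
\bibitem[DHB09]{DHB} F. Delbaen, Y. Hu, X. Bao. Backward SDEs with superquadratic growth. arXiv:0902.3316.
\bibitem[FMW11]{FMW} C. Frei, M. Mocha, N. Westray. BSDEs in utility maximization with BMO market price of risk. arXiv:1107.0183.
\bibitem[BS13]{BS} C. Bender, J. Steiner. A posteriori estimates for backward SDEs. \emph{SIAM/ASA J. Uncertain. Quantif.} 1 (2013).
\bibitem[EHJ17]{EHJ} W. E, J. Han, A. Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. \emph{Commun. Math. Stat.} 5 (2017).
\bibitem[CMW18]{CMW} Q. Chan-Wai-Nam, J. Mikael, X. Warin. Machine learning for semi linear PDEs. arXiv:1809.07609.
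\bibitem[HJE18]{HJE} J. Han, A. Jentzen, W. E. Solving high-dimensional partial differential equations using deep learning. \emph{Proc. Natl. Acad. Sci. USA} 115 (2018).
\bibitem[HL18]{HL} J. Han, J. Long. Convergence of the deep BSDE method for coupled FBSDEs. arXiv:1811.01165.
\bibitem[CCF22]{CCF} J.-F. Chassagneux, J. Chen, N. Frikha. Deep Runge-Kutta schemes for BSDEs. arXiv:2212.14372.
\bibitem[PT25]{PT} S. Park, S. Tu. Integration matters for learning PDEs with backward SDEs. arXiv:2505.01078.
\bibitem[BF26]{BF} C. Bender, B.~S. Flierl. A deep BSDE method for a class of strongly coupled FBSDEs. arXiv:2609.29285.
\end{thebibliography}

\end{document}
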